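\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\nT}[1]{\lVert #1\rVert_T}

\title{Mean-field control with a stochastic leader:\\ convergence without compactness and expansions to all orders in $1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
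\maketitle

\begin{abstract}
A noisy leader steers $N$ interacting followers in $\R^d$, paying a bounded running cost and a quadratic cost of control. Zimper et al.\ proved that, on a compact state space and within an equicontinuous class of feedbacks, limits of optimal controls are optimal for the mean-field problem. We optimise over all adapted controls of finite energy in the weak formulation, assuming that the leader's diffusion matrix is bounded and has a bounded inverse. For Lipschitz dynamics and a uniformly continuous cost, the optimal controls are unique and the whole sequence converges. Our main result assumes that the diffusion coefficients do not depend on the population, that the interactions are bounded and act in the directions of the noise, and that interactions and cost are smooth in the measure. They need only be measurable in space. The optimal cost then has an asymptotic expansion to all orders in $1/N$. The mean-field control is optimal up to $O(1/N)$, and a correction built from linear backward equations with at most $n$ followers is optimal up to $O(N^{-n-1})$. This covers the noisy Hegselmann--Krause model with its discontinuous kernel. Examples show that the first-order rates are attained and that they can fail when the leader has no noise.
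\end{abstract}

\section{Introduction}

In many models of opinion formation or crowd motion, only a few agents can be controlled. These \emph{leaders} influence a large number $N$ of exchangeable \emph{followers}. When $N$ is large, one replaces the followers by their distribution and solves the control problem for the limiting system. If the leaders are noisy, this distribution is itself random.

Zimper, Djurdjevac, Hartmann, Sch\"utte and Djurdjevac Conrad \cite{Z} justify this procedure by $\Gamma$-convergence. Their Theorem 4.5 and Corollary 4.6 treat Lipschitz dynamics, a bounded uniformly continuous running cost, and feedbacks $h(t)f(y,\mu)$ from a bounded equicontinuous family. On a compact state space, every limit point of optimal controls is optimal in the limit. They leave open the removal of compactness and the uniqueness of the mean-field control \cite[Section 4]{Z}, and they give no rate for the control problem.

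Our aim is to describe the unrestricted $N$-particle optimum to arbitrary accuracy. Let $V^N$ and $V$ be the optimal costs of the finite and the limiting problem, over all adapted controls of finite energy in the weak formulation. Suppose that the running cost is bounded and that the leader's diffusion matrix and its inverse are bounded. We prove the following.
\begin{enumerate}
\item For Lipschitz dynamics on $\R^d$ and a uniformly continuous cost, the optimal controls $u^N$ and $u^*$ are unique, and the whole sequence $u^N$ converges to $u^*$. The loss incurred by using $u^*$ is quadratic in the error of propagation of chaos (Theorem \ref{thm:L}).
\item Suppose instead that the population enters the dynamics only through bounded drifts in the directions of the noise. Suppose that these drifts and the cost are smooth in the measure, possibly discontinuous in space. Then, for every $n\ge0$,
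\[
V^N=V+\frac{v_1}{N}+\dots+\frac{v_n}{N^n}+O(N^{-n-1}).
\]
We also construct a control whose excess cost and mean square distance from $u^N$ are $O(N^{-n-1})$. Its ingredients are $u^*$ and finitely many linear equations that do not depend on $N$ (Theorem \ref{thm:M}).
\end{enumerate}
The second statement is the main result. For the restricted feedbacks of \cite{Z}, we also remove compactness with no condition on the rank of the leader's noise (Proposition \ref{prop:feedback}).

\paragraph{Earlier work and our contribution}
Mean-field limits of control problems with noiseless leaders are studied in \cite{FPR,ACS}. Carmona and Zhu \cite{CZ} prove approximate optimality of the limiting control with a stochastic major player. When every particle has its own control, qualitative convergence is due to \cite{L17,DPT}. Rates are found in \cite{DDJ}, the sharp rate for Lipschitz costs in \cite{Mu}, and the rate $1/N$ for smooth data in a region of strong regularity in \cite{CJMS}.

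The closest quantitative work is that of Bouchard and Tan \cite{BT}, where one control acts on all agents and, in the limit, is adapted to a common noise. For bounded drift controls they use Girsanov's theorem and a backward SDE (BSDE) to bound the error in the value by a Wasserstein distance. In a Markovian setting with constant volatilities, they obtain the rate $1/N$ from second-order regularity of the value function. Our first theorem adapts their BSDE approach to a leader with unbounded controls. Our main theorem uses no spatial regularity of the value function, and it continues past the order $1/N$ for both the value and the control. We know of no earlier expansion to all orders for a nonlinear controlled system of this kind, even with smooth coefficients.

Without control, expansions in $1/N$ are known from Paul and Pulvirenti \cite{PP}, from Chassagneux, Szpruch and Tse \cite{CST} for smooth coefficients, and from Hess-Childs and Rowan \cite{HR} for bounded pairwise kernels. Our ordering of the correctors is analogous to the triangular structure in \cite{HR}. Combining Girsanov's theorem with symmetric statistics is classical in fluctuation theory \cite{ST}. The fixed point argument in Lemma \ref{lem:g} follows \cite{L18}, and the splitting of time in Lemma \ref{lem:dom} is a device used in \cite{J,DH}. What we add is a hierarchy of linear BSDEs whose solutions complete the square in the $N$-particle cost up to an arbitrarily small remainder. The leader's noise then turns the size of this remainder into an estimate for the optimal control.

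\paragraph{Outline of the paper}
Sections \ref{sec:N} and \ref{sec:MF} introduce the finite and the limiting problem. Section \ref{sec:main} states the main results. Section \ref{sec:HK} applies them to the Hegselmann--Krause model and discusses sharpness, and Section \ref{sec:end} concludes. The longer proofs are in the Appendix.

\section{The control problem with $N$ followers}\label{sec:N}

Fix $T,\lambda>0$ and let $\mu^N_t=\frac1N\sum_{i\le N}\delta_{X^{i,N}_t}$. The followers and the leader take values in $\R^d$ and satisfy
\begin{equation}\label{eq:sys}
\begin{aligned}
dX^{i,N}_t&=(b_0+\sigma_Xb_1)(t,X^{i,N}_t,Y^N_t,\mu^N_t)\,dt+\sigma_X(t,X^{i,N}_t,Y^N_t,\mu^N_t)\,dB^i_t,\\
dY^N_t&=\big((c_0+c_1)(t,Y^N_t,\mu^N_t)+u_t\big)\,dt+\sigma_Y(t,Y^N_t,\mu^N_t)\,dB^0_t .
\end{aligned}
\end{equation}
The $B^j$ are independent Brownian motions. With $\nT{u}^2=\int_0^T|u_t|^2dt$, the leader minimises the expectation of
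\begin{equation}\label{eq:cost}
\int_0^Tr(Y^N_t,\mu^N_t)\,dt+\frac\lambda2\nT{u}^2 .
\end{equation}

\begin{ass}\label{ass:base}
The coefficients $b_0,\sigma_X,c_0,\sigma_Y$ are uniformly continuous in $t$. They are Lipschitz in the other variables, uniformly in $t$, for the Euclidean and the $W_2$ distance. The functions $b_1,c_1,r$ are bounded and Borel. The initial data are independent and square integrable, and the $X^i_0$ have a common law $g_0$.
\end{ass}

\begin{ass}\label{ass:ell}
The matrix $\sigma_Y$ is square, bounded and invertible, and $|\sigma_Y^{-1}|\le\alpha^{-1}$ in operator norm for some $\alpha>0$.
\end{ass}

The bound on the inverse is Assumption 5.1 of \cite{Z}, where it serves the numerical method. The matrix $\sigma_X$ may be degenerate. We work in one of two settings, and the first has the regularity assumed in \cite{Z}.

\begin{ass}[Lipschitz setting]\label{ass:L}
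We have $b_1=0$ and $c_1=0$, and $r$ is uniformly continuous on $\R^d\times\mathcal P_2(\R^d)$.
\end{ass}

\begin{defn}
A function $F(z,\mu)$ of a parameter $z$ and a probability measure $\mu$ on $\R^d$ is \emph{smooth in the measure} if there are bounded Borel functions $F_s(z,\mu,x_1,\dots,x_s)$, $s\ge0$, such that $F_0=F$ and
\[
F_s(z,\nu,\mathbf x)-F_s(z,\mu,\mathbf x)=\int_0^1\!\!\int F_{s+1}\big(z,\mu+\theta(\nu-\mu),\mathbf x,x'\big)\,(\nu-\mu)(dx')\,d\theta .
\]
\end{defn}

No continuity in $z$ or $\mathbf x$ is required. Examples are $\int\phi(z,\cdot)\,d\mu^{\otimes k}$ with $\phi$ bounded and Borel, and smooth functions of finitely many such integrals. Each $F_s$ is Lipschitz in $\mu$ for the total variation norm.

\begin{ass}[Measurable setting]\label{ass:M}
The coefficients $b_0,\sigma_X,c_0,\sigma_Y$ do not depend on $\mu$. The functions $b_1,c_1,r$ are smooth in the measure.
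\end{ass}

We use the weak formulation. Let $\PP$ be the product measure on the canonical space of $\omega^0=(Y_0,W^0)$ and $\omega^i=(X_0^i,W^i)$, $i\ge1$, where the $W^j$ are Brownian motions. Let $\mathbb F^N=(\cF^N_t)_t$ be the augmented filtration of $\omega^0,\dots,\omega^N$. From now on $(X^{i,N},Y^N)$ is the strong solution of \eqref{eq:sys} with $b_1,c_1,u$ deleted and $W^j$ in place of $B^j$. A superscript $N$ on a coefficient means evaluation along this solution, and $\sigma^N$ stands for $\sigma_Y^N$. For an $\mathbb F^N$-progressive $u$ with $\nT u<\infty$ a.s., set
\[
\frac{dP^{N,u}}{d\PP}=\cE\Big(\int(\sigma^N)^{-1}(c_1^N+u)\cdot dW^0+\sum_{i\le N}\int b_1^{i,N}\cdot dW^i\Big)_T ,
\]
where $\cE$ is the stochastic exponential. We write $u\in\cU^N$ if $P^{N,u}$ is a probability measure and $\E^{N,u}\nT u^2<\infty$. By Girsanov's theorem, \eqref{eq:sys} then holds under $P^{N,u}$. Let $J^N(u)$ be the $P^{N,u}$-expectation of \eqref{eq:cost}, and let $V^N=\inf_{\cU^N}J^N$.

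The class $\cU^N$ contains all bounded measurable feedbacks, including path-dependent ones. By uniqueness in law, the feedbacks of \cite{Z} have the same cost here as there.

For sequences of probability measures on $\cF^N_T$, write $Q_N\preceq Q_N'$ if there are $C,p<\infty$ such that
\[
\E^{Q_N}|\xi|\le C\|\xi\|_{L^p(Q'_N)}\qquad\text{for all $N$ and all $\cF_T^N$-measurable $\xi$.}
\]
This relation is transitive. It holds if the densities $dQ_N/dQ_N'$ are bounded in some $L^{1+\epsilon}(Q_N')$. Throughout, constants never depend on $N$.

\begin{prop}\label{prop:exist}
Under Assumptions \ref{ass:base} and \ref{ass:ell}, there is $u^N\in\cU^N$ such that
\[
J^N(u)=V^N+\frac\lambda2\E^{N,u}\nT{u-u^N}^2\qquad\text{for all }u\in\cU^N .
\]
Thus $u^N$ is the unique optimal control, up to null sets. Moreover $P^{N,u^N}\preceq P^{N,0}$.
\end{prop}

\section{The mean-field limit}\label{sec:MF}

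In the limiting system, $\mu^N_t$ is replaced in \eqref{eq:sys} and \eqref{eq:cost} by the conditional law $g_t$ of a follower given $\cF^0_t$, and the control is $\mathbb F^0$-progressive. We construct this system on the same space.

Under Assumption \ref{ass:L}, let $(\bar X^i,\bar Y,g)$ be the strong solution of the limiting system with $u=0$, driven by the $W^j$. By \cite[Proposition 3.3 and Theorem 3.4]{Z}, it exists, is unique, and satisfies
\[
\E\sup_{t\le T}\big(|X^{1,N}_t-\bar X^1_t|^2+|Y^N_t-\bar Y_t|^2\big)\to0 .
\]
Exchangeability and the law of large numbers in $\mathcal P_2(C([0,T];\R^d))$, applied given $\omega^0$, then give
\begin{equation}\label{eq:poc}
\sup_{t\le T}\big(|Y^N_t-\bar Y_t|+W_2(\mu^N_t,g_t)\big)\to0\quad\text{in $\PP$-probability.}
\end{equation}

Under Assumption \ref{ass:M}, the processes $X^{i,N}$ and $Y^N$ do not depend on $N$. We denote them by $X^i=\bar X^i$ and $Y=\bar Y$, and we obtain $g$ as follows.

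\begin{lemma}\label{lem:g}
Under Assumptions \ref{ass:base} and \ref{ass:M}, there is a unique $\mathbb F^0$-progressive flow $g$ such that $g_t$ is the conditional law of $X^1_t$ given $\omega^0$ under $\cE(\int b_1(s,X^1_s,Y_s,g_s)\cdot dW^1_s)_T\,\PP$.
\end{lemma}

\begin{proof}
For a bounded $\mathbb F^1$-progressive process $\kappa$, let $g^\kappa_t$ be the conditional law of $X^1_t$ given $\omega^0$ under $\cE(\int\kappa\cdot dW^1)_T\,\PP$. The density may be stopped at $t$, so $g^\kappa$ is progressive. Pinsker's inequality, given $\omega^0$, yields
\[
\|g^\kappa_t-g^{\kappa'}_t\|_{TV}^2\le\int_0^t\|\kappa_s-\kappa_s'\|_{L^\infty}^2\,ds .
\]
Hence $\kappa\mapsto b_1(\cdot,X^1,Y,g^\kappa)$ is a contraction for the norm $\operatorname{ess\,sup}_{t,\omega}e^{-Ct}|\kappa_t|$ when $C$ is large.
\end{proof}

In both settings, a bar on a coefficient means evaluation along $(\bar X^i,\bar Y,g)$. For an $\mathbb F^0$-progressive $u$, define on $\cF^N_T$
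\[
\frac{d\bar P^u}{d\PP}=\cE\Big(\int\bar\sigma^{-1}(\bar c_1+u)\cdot dW^0\Big)_T\ \prod_{i\le N}\cE\Big(\int\bar b_1^i\cdot dW^i\Big)_T .
\]
The first factor depends only on $\omega^0$, and the others have conditional mean one given $\omega^0$. So under $\bar P^u$ the $\omega^i$ are conditionally i.i.d., their conditional law does not depend on $u$, and $\bar X^i_t$ has conditional law $g_t$. We define $\cU$, $J$ and $V$ from $\bar P^u$ as in Section \ref{sec:N}.

\begin{prop}\label{prop:limit}
Let Assumptions \ref{ass:base} and \ref{ass:ell} hold, together with Assumption \ref{ass:L} or \ref{ass:M}. Then $J$ has a unique minimiser $u^*\in\cU$. We have $\bar P^{u^*}\preceq\bar P^0\preceq\bar P^{u^*}$, and $\nT{u^*}$ has all moments under both measures. There is a bounded $\mathbb F^0$-adapted process $\bar\Theta$ with $\bar\Theta_T=0$, $\E\bar\Theta_0=V$ and
\begin{equation}\label{eq:Theta}
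d\bar\Theta_t=\Big(-\bar r_t+\frac\lambda2|u^*_t|^2+\lambda u^*_t\cdot\bar c_{1,t}\Big)dt-\lambda\bar\sigma_t^\top u^*_t\cdot dW^0_t .
\end{equation}
\end{prop}

In the measurable setting we need finer information than \eqref{eq:poc}. For $F\in\{b_1,c_1,r\}$ put
\[
\begin{aligned}
\delta F^i_t&=F(t,X^i_t,Y_t,\mu^N_t)-F(t,X^i_t,Y_t,g_t),\\
D^sF_t(x;x_1,\dots,x_s)&=\frac1{s!}\Big\langle F_s(t,x,Y_t,g_t,\cdot),\bigotimes_{a=1}^s(\delta_{x_a}-g_t)\Big\rangle ,
\end{aligned}
\]
omitting the arguments on which $F$ does not depend. We abbreviate the three differences to $\delta b^i$, $\delta c$ and $\delta r$. The function $D^sF_t$ is bounded and has $g_t$-mean zero in each $x_a$. For $n\ge0$, the Taylor polynomial of $\delta F^i_t$ is
\[
[\delta F^i_t]_n=\sum_{s=1}^nN^{-s}\sum_{j_1,\dots,j_s\le N}D^sF_t(X^i_t;X^{j_1}_t,\dots,X^{j_s}_t).
\]

\begin{lemma}\label{lem:taylor}
Let Assumptions \ref{ass:base}, \ref{ass:ell} and \ref{ass:M} hold, and let $v\in\cU$. For all $n\ge0$ and $p<\infty$, and some $\epsilon>0$, uniformly in $t$ and $i\le N$,
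\[
\big\|\delta F^i_t-[\delta F^i_t]_n\big\|_{L^p(\bar P^v)}\le C_{n,p}N^{-(n+1)/2},\qquad \bar\E^v\exp\big(\epsilon N|\delta F^i_t|^2\big)\le C .
\]
\end{lemma}

\begin{lemma}\label{lem:dom}
Under the same assumptions, for $v\in\{0,u^*\}$ we have $v\in\cU^N$ and $P^{N,v}\preceq\bar P^v$.
\end{lemma}

\section{Convergence and expansion of the optimal control}\label{sec:main}

Both theorems rest on the following consequence of the leader's noise. If the cost is a perfect square up to a random remainder of size $\varepsilon$, then the centre of the square is optimal up to $\varepsilon^2$.

\begin{lemma}\label{lem:compare}
Let Assumptions \ref{ass:base} and \ref{ass:ell} hold. Let $\hat u\in\cU^N$, let $\tilde u$ be a process, $G$ a random variable, and $A\in\R$. Suppose that for both $u=u^N$ and $u=\hat u$,
\begin{equation}\label{eq:square}
J^N(u)=A+\E^{N,u}\Big[G+\frac\lambda2\nT{u-\tilde u}^2\Big],\qquad \E^{N,u}\big[G^2+\nT{\hat u-\tilde u}^2\big]\le\varepsilon^2 .
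\end{equation}
Then $|V^N-A|\le\varepsilon+\lambda\varepsilon^2/2$ and
\[
J^N(\hat u)-V^N+\frac\lambda8\E^{N,u^N}\nT{u^N-\hat u}^2\le\Big(\lambda+\frac4{\lambda\alpha^2}\Big)\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $A-\varepsilon\le J^N(u^N)\le J^N(\hat u)\le A+\varepsilon+\lambda\varepsilon^2/2$. Let $e=\E^{N,u^N}\nT{u^N-\hat u}^2$, which is finite by \eqref{eq:square}. Since $\E^{N,u^N}\nT{u^N-\tilde u}^2\ge e/2-\varepsilon^2$, we have
\[
J^N(\hat u)-V^N+\frac\lambda4e\le\E^{N,\hat u}G-\E^{N,u^N}G+\lambda\varepsilon^2 .
\]
Let $q$ and $\hat q$ be the densities of $P^{N,u^N}$ and $P^{N,\hat u}$. The quantity $\E(\sqrt q-\sqrt{\hat q})^2$ is bounded by the relative entropy of the first measure with respect to the second. By Girsanov's theorem, this entropy is at most $e/(2\alpha^2)$. The Cauchy--Schwarz inequality gives
\[
|\E[G(\hat q-q)]|\le\big(2\E[G^2(q+\hat q)]\big)^{1/2}\Big(\frac e{2\alpha^2}\Big)^{1/2}\le\frac{\sqrt{2e}\,\varepsilon}\alpha\le\frac\lambda8e+\frac{4\varepsilon^2}{\lambda\alpha^2}.\qedhere
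\]
\end{proof}

\subsection{Lipschitz coefficients}

\begin{theorem}\label{thm:L}
Let Assumptions \ref{ass:base}, \ref{ass:ell} and \ref{ass:L} hold, and set
\[
\Delta_N=\sup_{t\le T}\big(|r^N_t-\bar r_t|+|\sigma^N_t-\bar\sigma_t|\big).
\]
Then $u^*\in\cU^N$. For some $p<\infty$, the numbers $\varepsilon_N=\|\Delta_N\|_{L^p(\PP)}$ tend to zero and
\[
|V^N-V|\le C\varepsilon_N,\qquad J^N(u^*)-V^N+\E^{N,u^N}\nT{u^N-u^*}^2\le C\varepsilon_N^2 .
\]
The law of $(Y^N,\mu^N,u^N)$ under $P^{N,u^N}$ converges weakly to that of $(\bar Y,g,u^*)$ under $\bar P^{u^*}$, for the uniform topology on the first two components and the $L^2(0,T)$ topology on the third.
\end{theorem}

For the restricted feedbacks of \cite{Z}, compactness can be removed without Assumption \ref{ass:ell}. It suffices to replace uniform by pointwise convergence in their argument.

\begin{prop}\label{prop:feedback}
Let Assumptions \ref{ass:base} and \ref{ass:L} hold. Let $\mathcal K$ be a nonempty set of feedbacks $u(t,y,\mu)$ that is uniformly bounded, uniformly Lipschitz in $(y,\mu)$, equicontinuous in $t$, and closed under pointwise limits. Define $J^N$ and $J$ on $\mathcal K$ through strong solutions. Then both attain their minima, and $\min J^N\to\min J$. Every sequence of minimisers of $J^N$ has a pointwise convergent subsequence, and every such limit minimises $J$.
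\end{prop}

\subsection{Measurable interactions}

We now impose Assumptions \ref{ass:base}, \ref{ass:ell} and \ref{ass:M}. Write $\bar P=\bar P^{u^*}$ and $\sigma=\bar\sigma=\sigma^N$. The Brownian motions of $\bar P$ are
\[
\bar B^0=W^0-\int\sigma^{-1}(\bar c_1+u^*)\,dt,\qquad \bar B^i=W^i-\int\bar b^i_1\,dt .
\]

A \emph{$k$-kernel} is an $\mathbb F^k$-progressive process $h_t(\omega^1,\dots,\omega^k)$ that does not depend on $N$. Its dependence on $\omega^0$ is left implicit. For $a=1,2$, it belongs to $\HH_a$ if $\int_0^T|h_t|^adt$ has all moments under $\bar P$. Let $\sE_i$ integrate $\omega^i$ against its conditional law given $\omega^0$. We call $h$ \emph{centred in $\omega^i$} if $\sE_ih=0$, and \emph{canonical} if it is centred in each of $\omega^1,\dots,\omega^k$. Every $0$-kernel is canonical. Set
\[
S_N(h)=N^{-k}\sum_{i_1,\dots,i_k\le N\text{ distinct}}h(\omega^{i_1},\dots,\omega^{i_k}).
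\]
A \emph{term of type $(k,l)$} is an expression $N^{-l}S_N(h)$ with $h$ a canonical $k$-kernel and $l\ge0$ an integer. Its \emph{weight} is $k+2l$. We shall see that its size is $O(N^{-(k+2l)/2})$.

Let $\beta=D^1b_1$. For $k$-kernels $Z^1,\dots,Z^k$, define
\[
(\cA Z)_t=\sum_{a=1}^k\sE_{k+1}\Big[Z^a_t(\omega^1,\dots,\omega^{a-1},\omega^{k+1},\omega^{a+1},\dots,\omega^k)\cdot\beta_t(X^{k+1}_t;X^a_t)\Big].
\]
The $a$-th summand measures the effect of follower $a$ on the rest of the population. All correctors solve the following linear equation.

\begin{lemma}\label{lem:bsde}
For every $k\ge0$ and every canonical $k$-kernel $f\in\HH_1$, the equation
\begin{equation}\label{eq:lin}
d\Psi_t=-\big(f_t+(\cA Z)_t\big)dt+\sum_{a=0}^kZ^a_t\cdot d\bar B^a_t,\qquad\Psi_T=0,
\end{equation}
has a unique $\mathbb F^k$-adapted solution with $Z^0,\dots,Z^k\in\HH_2$. The kernels $\Psi$, $Z^0$ and $\cA Z$ are canonical. For $a\ge1$, $Z^a$ is centred in every $\omega^i$ with $1\le i\le k$ and $i\ne a$.
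\end{lemma}

\begin{theorem}\label{thm:M}
Let Assumptions \ref{ass:base}, \ref{ass:ell} and \ref{ass:M} hold. There are real numbers $v_1,v_2,\dots$ such that the following statements hold for every $n\ge0$ and all $N\ge1$.
\begin{enumerate}
\item[(i)] The optimal costs satisfy
\[
\Big|V^N-V-\sum_{l=1}^n\frac{v_l}{N^l}\Big|\le\frac{C_n}{N^{n+1}} .
\]
\item[(ii)] There is a finite sum
\[
w^{N,n}=\sum_{1\le k+2l\le n}N^{-l}S_N(\eta^{k,l})
\]
with canonical $k$-kernels $\eta^{k,l}\in\HH_2$, each obtained from one equation \eqref{eq:lin} and independent of $N$, that has the following property. Let $\tau=\inf\{t:\int_0^t|w^{N,n}_s|^2ds\ge1\}\wedge T$. Then $\hat u^{N,n}_t=u^*_t+w^{N,n}_t\mathbf 1_{\{t\le\tau\}}$ belongs to $\cU^N$, and
\[
J^N(\hat u^{N,n})-V^N+\E^{N,u^N}\nT{u^N-\hat u^{N,n}}^2\le\frac{C_n}{N^{n+1}} .
\]
\end{enumerate}
\end{theorem}

For $n=0$ the sum is empty. Thus $|V^N-V|$, the loss from using $u^*$, and the mean square distance between $u^N$ and $u^*$ are all $O(1/N)$ in every dimension. For $n=1$ the correction is one empirical average, $w^{N,1}=\frac1N\sum_i\eta^{1,0}(\omega^i)$, and it lowers the loss to $O(N^{-2})$.

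\section{The noisy Hegselmann--Krause model and sharpness}\label{sec:HK}

Consider the model of \cite[Section 6]{Z}, lifted from the unit circle to $\R$. Let $a$ be $1$-periodic with $a(z)=z\mathbf 1_{\{|z|\le R\}}$ for $|z|\le1/2$, where $R<1/2$. Take $b_0=c_0=c_1=0$, a constant $\sigma_X=\sigma_Y=\sigma>0$, and
\[
\sigma b_1(x,y,\mu)=\kappa_F\int a(x'-x)\,\mu(dx')+\kappa_La(y-x),\qquad r(y,\mu)=\int\operatorname{dist}(y-x,\mathbb Z)^2\mu(dx).
\]
In \cite{Z} the jumps of $a$ are smoothed in order to meet the Lipschitz hypothesis. Here this is unnecessary, because $b_1$ and $r$ are affine in $\mu$ with bounded kernels.

\begin{cor}
For all $T,\lambda,\sigma>0$, all $\kappa_F,\kappa_L\in\R$, and initial data as in Assumption \ref{ass:base}, Theorem \ref{thm:M} holds for this model. In particular $2V^{2N}-V^N=V+O(N^{-2})$.
\end{cor}

In this model $\omega^i$ is equivalent to the path of follower $i$ and $\omega^0$ to that of the leader. So $\hat u^{N,n}$ depends only on observed opinions.

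The first steps of the construction in the Appendix are short here. Solve \eqref{eq:lin} with $k=1$ and $f_t=D^1r_t(X^1_t)$. Then $\eta^{1,0}=\eta=-Z^0/(\lambda\sigma)$. Next solve \eqref{eq:lin} with $k=2$ and
\[
f(\omega^1,\omega^2)=Z^1(\omega^1)\beta(X^1;X^2)-(\cA Z)(\omega^2)-\frac\lambda2\eta(\omega^1)\eta(\omega^2),
\]
and call the integrands $\tilde Z^a$. Collecting the terms of type $(0,1)$ gives
\[
v_1=\bar\E\int_0^T\Big(Z^1\beta(X^1;X^1)-\frac\lambda2\eta^2+\tilde Z^1\beta(X^1;X^2)+\tilde Z^2\beta(X^2;X^1)\Big)dt .
\]

We now turn to sharpness. Let $d=T=\lambda=1$ and $Y_0=0$, and let $b_0,b_1,c_0,c_1,\sigma_X$ vanish. Let the $X^i_0$ be uniform on $\{-1,1\}$, with empirical mean $m_N$. Take
\[
r(y,\mu)=-K\tanh^2y+\tanh y\int\max(-1,\min(1,x))\,\mu(dx).
\]

\begin{prop}
\begin{enumerate}
\item[(i)] If $\sigma_Y=1$ and $K=0$, then $V-V^N$, $J^N(u^*)-V^N$ and $\frac12\E^{N,u^N}\nT{u^N-u^*}^2$ all equal $c/N+O(N^{-2})$ for some $c>0$.
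\item[(ii)] If $\sigma_Y=0$ and $K=4$, so that $Y_t=\int_0^tu_s\,ds$ for an adapted $u$, then the limiting problem has at least two optimal controls and $V-V^N\ge cN^{-1/2}$ for some $c>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Here $u^*=0$ and $V=J^N(0)=0$. Let $\xi=\int_0^1\tanh W^0_t\,dt$ and $\varphi(m)=\log\E e^{-m\xi}$. This function is even, with $\varphi''(0)=\operatorname{Var}\xi>0$. Let $Q$ have density $e^{-m_N\xi-\varphi(m_N)}$ with respect to $\PP$. The density is bounded above and away from zero, so martingale representation gives $Q=P^{N,u}$ for some admissible $u$.

Write $H$ for relative entropy. For every admissible $u$ we have $\frac12\E^{N,u}\nT u^2=H(P^{N,u}|\PP)$, and hence $J^N(u)=-\E\varphi(m_N)+H(P^{N,u}|Q)$. Therefore
\[
V^N=-\E\varphi(m_N),\qquad\frac12\E^{N,u^N}\nT{u^N}^2=\E\big[m_N\varphi'(m_N)-\varphi(m_N)\big].
\]
Taylor's formula gives the claim with $c=\frac12\operatorname{Var}\xi$.

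(ii) The limiting problem is to minimise $\int_0^1(\frac12\dot y^2-4\tanh^2y)\,dt$ with $y_0=0$. A minimiser $y^*$ exists by the direct method. The path $y_t=t$ has cost $\frac12-4(1-\tanh1)<0$, so $y^*\not\equiv0$. Both $|y^*|$ and $-|y^*|$ are minimisers. Choosing the sign opposite to that of $m_N$ gives $V^N\le V-\E|m_N|\int_0^1\tanh|y^*_t|\,dt$, and $\E|m_N|\ge c'N^{-1/2}$.
\end{proof}

\section{Conclusion and outlook}\label{sec:end}

With non-degenerate noise on the leader and a bounded running cost, the control problem has a unique solution in both of our settings, and no compactness is needed to pass to the limit. In the measurable setting, the whole dependence on $N$ is described, to any order, by linear equations along the mean-field optimum.

Some questions remain. Our expansion does not cover diffusion coefficients that depend on the population, interactions outside the range of the noise, or unbounded costs. For the first two we have only Theorem \ref{thm:L}, under Lipschitz assumptions. We have not tracked the dependence of the constants on $n$, $T$ and $\alpha$, and we do not claim that the series converges.

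\section{Appendix}

We use two standard results.

\smallskip
\noindent\textbf{(Q)} \cite{Ko,Te}. Suppose that every local martingale is, up to its initial value, an integral with respect to a given Brownian motion. Consider a scalar BSDE with zero terminal value whose driver is a bounded process plus a quadratic form in $Z$ with bounded progressive coefficients. It has a solution $(\Theta,Z)$ with $\Theta$ bounded and $\E\nT Z^2<\infty$.

\smallskip
\noindent\textbf{(B)} \cite[Chapters 2 and 3]{Ka}. Let $M$ be a continuous local martingale with $\E[\langle M\rangle_T-\langle M\rangle_\tau\,|\,\cF_\tau]\le K$ for all stopping times $\tau\le T$. Then $\cE(M)$ is a martingale. For some $\epsilon>0$ and every $p$, we have $\E\,\cE(M)_T^{1+\epsilon}\le C$ and $\E\langle M\rangle_T^p\le C_p$, where $\epsilon,C,C_p$ depend on $M$ only through $K$. Under the measure with density $\cE(M)_T$, the process $M-\langle M\rangle$ satisfies the same hypothesis with another constant.

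\smallskip
Recall also that the martingale representation property is preserved by an equivalent change of measure, with the Brownian motions given by Girsanov's theorem.

\subsection{Proofs for Sections \ref{sec:N} and \ref{sec:MF}}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Work under $P^{N,0}$, with its Brownian motions $B^j$. By (Q), there is a solution of
\[
d\Theta=\Big(-r^N+\frac\lambda2|u^N|^2\Big)dt+\sum_{j=0}^NZ^j\cdot dB^j,\qquad\Theta_T=0,\qquad u^N:=-\lambda^{-1}(\sigma^N)^{-\top}Z^0,
\]
with $\Theta$ bounded. Taking conditional expectations gives $\Theta_t\le T\|r\|_\infty$. Let $\kappa=1/(\lambda\alpha^2)$. Since $|Z^0|\ge\lambda\alpha|u^N|$, It\^o's formula shows that $\exp(-\kappa(\Theta_t+\int_0^tr^N_sds))$ is a bounded submartingale. Hence $\Theta_t\ge-T\|r\|_\infty$. For every stopping time $\tau$, it follows that
\begin{equation}\label{eq:bmo}
\frac\lambda2\E^{N,0}\Big[\int_\tau^T|u^N_t|^2dt\,\Big|\,\cF^N_\tau\Big]=\E^{N,0}\Big[\int_\tau^Tr^N_t\,dt\,\Big|\,\cF^N_\tau\Big]-\Theta_\tau\le2T\|r\|_\infty .
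\end{equation}
So (B) applies to $\int(\sigma^N)^{-1}u^N\cdot dB^0$, uniformly in $N$. This gives $P^{N,u^N}\preceq P^{N,0}$ and $u^N\in\cU^N$.

Let $u\in\cU^N$. Under $P^{N,u}$, the drift of $\Theta$ is
\[
-r^N+\frac\lambda2|u^N|^2-\lambda u^N\cdot u=-r^N-\frac\lambda2|u|^2+\frac\lambda2|u-u^N|^2 .
\]
Localise, take expectations, and pass to the limit by bounded and monotone convergence. This gives $J^N(u)=\E\Theta_0+\frac\lambda2\E^{N,u}\nT{u-u^N}^2$. Uniqueness follows because $P^{N,u}$ is equivalent to $\PP$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
The preceding proof uses only that $r^N$, $c_1^N$, $b_1^{i,N}$, $\sigma^N$ and $(\sigma^N)^{-1}$ are bounded and progressive. Apply it in $\mathbb F^0$ to the barred coefficients. Writing the BSDE in terms of $W^0$ gives \eqref{eq:Theta}.

Let $M=\int\bar\sigma^{-1}u^*\cdot dB^0$, where $B^0$ is the leader's Brownian motion under $\bar P^0$. Then $d\bar P^{u^*}/d\bar P^0=\cE(M)_T$, and its reciprocal is $\cE(-(M-\langle M\rangle))_T$. Neither depends on $N$. The remaining claims follow from (B).
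\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
We may take $F$ scalar and $p$ an even integer. Fix $t$ and condition on $(\omega^0,\omega^i)$. The $X^j$ with $j\ne i$ are then i.i.d.\ with law $g$. Suppressing the frozen arguments, Taylor's formula gives the remainder
\[
\rho=\delta F^i-[\delta F^i]_n=\int_0^1\frac{(1-\theta)^n}{n!}\big\langle F_{n+1}(g+\theta(\mu^N-g),\cdot),(\mu^N-g)^{\otimes(n+1)}\big\rangle\,d\theta .
\]
With $K=p(n+1)$, we can therefore write
\[
\rho^p=N^{-K}\sum_{j_1,\dots,j_K\le N}\Big\langle H(\mu^N,\cdot),\bigotimes_{a=1}^K(\delta_{X^{j_a}}-g)\Big\rangle .
\]
By the product rule, $H(\mu,x_1,\dots,x_K)$ is smooth in the measure, with deterministic bounds.

Fix $(j_1,\dots,j_K)$, and let $I$ be the set of indices other than $i$ that occur exactly once. For $J\subseteq I$, let $\mu^{N,J}$ be the empirical measure in which the $X^j$, $j\in J$, are replaced by independent copies. If $J\ne\emptyset$, the summand with $H(\mu^{N,J},\cdot)$ in place of $H(\mu^N,\cdot)$ has mean zero. Indeed, for $j\in J$ the variable $X^j$ then appears only in one factor $\delta_{X^j}-g$. So, without changing the mean, we may replace $H(\mu^N,\cdot)$ by
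\[
\sum_{J\subseteq I}(-1)^{|J|}H(\mu^{N,J},\cdot).
\]
This is a mixed difference of order $|I|$ with increments of total variation at most $2/N$. It is therefore bounded by $CN^{-|I|}$.

A tuple with $|I|=s$ contains at most $s+(K-s)/2$ different indices other than $i$. There are thus at most $CN^{(K+s)/2}$ such tuples. The conditional mean of $\rho^p$ is at most
\[
C\sum_{s=0}^KN^{-K+(K+s)/2-s}\le CN^{-K/2},
\]
which is the first claim.

For $n=0$, this shows that the conditional mean of $\delta F^i$ is $O(N^{-1/2})$. Changing one $X^j$ with $j\neq i$ changes $\delta F^i$ by at most $C/N$. McDiarmid's bounded differences inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
We have $dP^{N,v}/d\bar P^v=\cE(M)_T$ for a $\bar P^v$-martingale $M$ with
\[
d\langle M\rangle_t=\Xi_t\,dt,\qquad\Xi_t=\sum_{i\le N}|\delta b^i_t|^2+|\sigma_t^{-1}\delta c_t|^2 .
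\]
For fixed $N$, $\Xi$ is bounded, so $P^{N,v}$ is a probability measure. Lemma \ref{lem:taylor} and Jensen's inequality give $\bar\E^ve^{\epsilon\Xi_t}\le C$, uniformly in $t$ and $N$.

Divide $[0,T]$ by points $0=t_0<\dots<t_K=T$ into intervals of length at most $\epsilon/6$. Put $L_j=\cE(M)_{t_j}$ and $\ell_j=L_{j+1}/L_j$. Use the identity $\cE(M)^2=\cE(4M)^{1/2}e^{3\langle M\rangle}$ on each interval, followed by the Cauchy--Schwarz and Jensen inequalities. This gives
\[
\bar\E^v\ell_j^2\le\Big(\bar\E^v\exp\Big(6\int_{t_j}^{t_{j+1}}\Xi_t\,dt\Big)\Big)^{1/2}\le C .
\]
Let $0<\theta\le1/3$. Since $\ell_j$ has conditional mean one, Jensen's inequality gives
\[
\bar\E^v[\ell_j^{1+\theta}|\cF^N_{t_j}]\le\bar\E^v[\ell_j^2|\cF^N_{t_j}]^\theta .
\]
By H\"older's inequality,
\[
\bar\E^vL_{j+1}^{1+\theta}\le\big(\bar\E^vL_j^{(1+\theta)/(1-\theta)}\big)^{1-\theta}\big(\bar\E^v\ell_j^2\big)^\theta\le C\,\bar\E^vL_j^{1+3\theta}.
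\]
In the last step we used that $q\mapsto\bar\E^vL_j^q$ is nondecreasing and at least one for $q\ge1$. Iterating from $\theta=3^{-K}$ gives $\bar\E^vL_K^{1+3^{-K}}\le C^K$. Hence $P^{N,v}\preceq\bar P^v$. Finally, $v$ has finite energy under $P^{N,v}$ by Proposition \ref{prop:limit}.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}: Lipschitz coefficients}

\begin{proof}[Proof of Theorem \ref{thm:L}]
Here $P^{N,0}=\bar P^0=\PP$. Equation \eqref{eq:Theta} remains valid in $\mathbb F^N$, so $u^*$ satisfies \eqref{eq:bmo} in this filtration. By (B), $u^*\in\cU^N$ and $P^{N,u^*}\preceq\PP$. We also have $P^{N,u^N}\preceq\PP$.

Let $u\in\{u^N,u^*\}$ and $\tilde u=(\sigma^N)^{-\top}\bar\sigma^\top u^*$. Under $P^{N,u}$ we have $dW^0=dB^0+(\sigma^N)^{-1}u\,dt$. Taking expectations in \eqref{eq:Theta} gives
\[
-V=\E^{N,u}\int_0^T\Big(-\bar r+\frac\lambda2|u^*|^2-\lambda\tilde u\cdot u\Big)dt .
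\]
Adding $J^N(u)$ yields the identity in \eqref{eq:square}, with $A=V$ and
\[
G=\int_0^T\Big(r^N-\bar r+\frac\lambda2\big(|u^*|^2-|\tilde u|^2\big)\Big)dt .
\]
Since $|u^*-\tilde u|\le\alpha^{-1}\Delta_N|u^*|$, we have $|G|+\nT{u^*-\tilde u}\le C\Delta_N(1+\nT{u^*}^2)$. By $P^{N,u}\preceq\PP$ and H\"older's inequality, the bound in \eqref{eq:square} holds with $\hat u=u^*$ and $\varepsilon=C\varepsilon_N$, if $p$ is large. The variables $\Delta_N$ are uniformly bounded and tend to zero in probability by \eqref{eq:poc}. Thus $\varepsilon_N\to0$, and Lemma \ref{lem:compare} gives both estimates.

On $\cF^N_T$, the relative entropy of $P^{N,u^N}$ with respect to $\bar P^{u^*}$ is
\[
\frac12\E^{N,u^N}\nT{(\sigma^N)^{-1}u^N-\bar\sigma^{-1}u^*}^2\le C\varepsilon_N^2 .
\]
So the law of $(\bar Y,g,u^*)$ under $P^{N,u^N}$ converges in total variation to its law under $\bar P^{u^*}$. The distance between this triple and $(Y^N,\mu^N,u^N)$ tends to zero in $P^{N,u^N}$-probability, by \eqref{eq:poc} and the estimate on the controls. This proves the last claim.
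\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:feedback}]
The space $[0,T]\times\R^d\times\mathcal P_2(\R^d)$ is separable. A diagonal argument and equicontinuity show that $\mathcal K$ is sequentially compact for pointwise convergence.

Let $u_N\to u$ pointwise in $\mathcal K$. In this proof, $(X^{i,N},Y^N)$ is the strong solution with feedback $u_N$. Let $(\bar X^i,\bar Y,g)$ solve the limiting system with feedback $u$ and the same noises, and let $\bar\mu^N$ be the empirical measure of the $\bar X^i$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities, with exchangeability, give
\[
\E\sup_{t\le T}\big(|X^{1,N}_t-\bar X^1_t|^2+|Y^N_t-\bar Y_t|^2\big)\le C\,\E\int_0^T\big(|u_N-u|^2(t,\bar Y_t,g_t)+W_2^2(\bar\mu^N_t,g_t)\big)dt .
\]
The right side tends to zero by dominated convergence and the conditional law of large numbers. Bounded convergence then gives $J^N(u_N)\to J(u)$. The same holds along subsequences.

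The analogous estimate for two feedbacks in one system has no $W_2$ term. It shows that $J^N$ and $J$ are sequentially continuous, so they attain their minima. If minimisers $u_N$ converge to $u$ along a subsequence, then $J(u)=\lim J^N(u_N)\le\lim J^N(v)=J(v)$ for all $v\in\mathcal K$. The remaining claims follow.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}: measurable interactions}

All $L^p$ norms below are taken under $\bar P$. The operator $\sE_i$ is a conditional expectation, so it preserves $\HH_1$ and $\HH_2$. It preserves progressive measurability because the conditional density of $\omega^i$ is a martingale. By the conditional Fubini theorem \cite[Lemma 5.1]{CZ}, it commutes with integrals in $dt$ and in $d\bar B^j$ for $j\ne i$, and it annihilates integrals in $d\bar B^i$.

\begin{proof}[Proof of Lemma \ref{lem:bsde}]
Fix $p\ge2$, an interval $[s,t]$, and a canonical $\cF^k_t$-measurable terminal value $\xi\in L^p$. Let $Z=(Z^0,\dots,Z^k)$ be progressive and in $L^p(\bar P;L^2(s,t))$. Define $Z'$ by martingale representation:
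\begin{equation}\label{eq:picard}
\xi+\int_s^t(f+\cA Z)\,d\theta=\Psi_s+\sum_{a=0}^k\int_s^tZ'^a\cdot d\bar B^a ,
\end{equation}
where $\Psi_s$ is $\cF^k_s$-measurable. Since $\beta$ is bounded, $|\cA Z|\le C\sum_{a\ge1}\sE_a|Z^a|$. Hence
\[
\Big\|\int_s^t|\cA Z|\,d\theta\Big\|_{L^p}\le C\sqrt{t-s}\,\|Z\|_{L^p(\bar P;L^2(s,t))} .
\]
By the Doob and Burkholder--Davis--Gundy inequalities, $Z\mapsto Z'$ is a contraction when $t-s$ is smaller than a constant independent of $\xi$.

Consider the closed subspace on which $\sE_iZ^a=0$ for all $1\le i\le k$ and $0\le a\le k$ with $a\ne i$. For $Z$ in this subspace, $\cA Z$ is canonical. Indeed, its $a$-th summand is centred in $\omega^a$ because of $\beta$, and in the other variables because of $Z^a$. Applying $\sE_i$ to \eqref{eq:picard} then gives
\[
0=\sE_i\Psi_s+\sum_{a\ne i}\int_s^t\sE_iZ'^a\cdot d\bar B^a .
\]
So $\Psi_s$ is canonical and $Z'$ lies in the subspace. The fixed point therefore lies in it too.

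Working backwards from $T$ over finitely many intervals gives a unique solution for each $p$. These solutions coincide by uniqueness for $p=2$. Finally, $\Psi_t=\bar\E[\int_t^T(f+\cA Z)\,d\theta\,|\,\cF_t^k]$ is canonical for every $t$.
\end{proof}

We order types first by increasing weight and then, for equal weights, by increasing $l$. There are finitely many types of each weight. All sums of terms below are finite, and their kernels do not depend on $N$.

For a solution of \eqref{eq:lin}, the integrand of $S_N(\Psi)$ with respect to $\bar B^i$, $1\le i\le N$, is
\[
\zeta^i[Z]=N^{-k}\sum_{a=1}^k\ \sum_{\substack{i_1,\dots,i_k\text{ distinct}\\ i_a=i}}Z^a(\omega^{i_1},\dots,\omega^{i_k}).
\]
The triangle inequality gives
\begin{equation}\label{eq:zeta}
\big\|\,\nT{\zeta^i[Z]}\big\|_{L^p}\le C_p/N .
\end{equation}

\begin{lemma}\label{lem:alg}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] The polynomials $[\delta r]_n$ and $[\delta c]_n$ are sums of terms of weight at least $1$, with bounded kernels.
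\item[(b)] The product of two terms with kernels in $\HH_2$ is a sum of terms with kernels in $\HH_1$. Their weights are at least the sum of the two weights.
\item[(c)] For a solution of \eqref{eq:lin}, the difference $\sum_{i\le N}\zeta^i[Z]\cdot[\delta b^i]_n-S_N(\cA Z)$ is a sum of terms with kernels in $\HH_1$ and types strictly later than $(k,0)$.
\item[(d)] Let $h$ be a canonical $k$-kernel and $p<\infty$. If $h\in\HH_1$, then $\int_0^TS_N(h)\,dt$ is $O(N^{-k/2})$ in $L^p$. If $h\in\HH_2$, the same holds for $\nT{S_N(h)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with Hoeffding's decomposition. Let $h$ be a $k$-kernel that is centred in the variables indexed by a set $I$. Then $h=\sum_{J\supseteq I}h_J$, where
\[
h_J=\prod_{i\in J}(1-\sE_i)\prod_{i\notin J}\sE_i\,h
\]
is a canonical function of the variables in $J$. Read $h_J$ as a $|J|$-kernel. Summing over the unused indices gives, for all $N\ge1$,
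\begin{equation}\label{eq:hoeff}
S_N(h)=\sum_{J\supseteq I}\ \prod_{a=|J|}^{k-1}\Big(1-\frac aN\Big)S_N(h_J)=S_N(h_I)+\text{terms of weight greater than }|I| .
\end{equation}

Next consider a sum $N^{-K}\sum H(\omega^{i_1},\dots,\omega^{i_K})$, where $H$ is centred in all but $\nu$ of its $K$ slots. Split the sum according to the partition of the slots into blocks of equal indices. A partition with $K-e$ blocks contributes $N^{-e}S_N(H')$, where $H'$ is obtained by merging the variables in each block. At least $K-2e$ blocks are singletons, so $H'$ is centred in at least $K-2e-\nu$ variables. By \eqref{eq:hoeff}, this contribution consists of terms with
\begin{equation}\label{eq:count}
\text{weight}\ge K-\nu\qquad\text{and}\qquad l\ge e .
\end{equation}
In the applications below, two slots of the same kernel $h$ or $Z^a$ are never merged, because their indices are distinct. We merge only slots of different factors, or slots of $D^sF$, which is defined and centred at every point. So all merged kernels are well defined.

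For (a), apply \eqref{eq:count} with $K=s$ and $\nu=0$. For (b), apply it with $\nu=0$ to the product of the two kernels. The merged kernels lie in $\HH_1$ by the Cauchy--Schwarz inequality.

For (c), the sum $\sum_i\zeta^i[Z]\cdot[\delta b^i]_n$ consists, for $1\le a\le k$ and $1\le s\le n$, of the expressions
\[
N^{-k-s}\sum_{i_1,\dots,i_k\text{ distinct}}\ \sum_{j_1,\dots,j_s}Z^a(\omega^{i_1},\dots,\omega^{i_k})\cdot D^sb_1(X^{i_a};X^{j_1},\dots,X^{j_s}).
\]
The summand has $K=k+s$ slots and is centred in all of them except the $a$-th. There are three cases.
\begin{itemize}
\item If $s\ge2$, then \eqref{eq:count} gives weights at least $k+1$.
\item If $s=1$ and $j_1\in\{i_1,\dots,i_k\}$, it gives weights at least $k$ and $l\ge1$.
\item If $s=1$ and all indices are distinct, apply \eqref{eq:hoeff} with $I=\{1,\dots,k+1\}\setminus\{a\}$. After relabelling, $h_I$ is the $a$-th summand of $\cA Z$. The other terms have weight greater than $k$.
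\end{itemize}
This proves (c).

For (d), regard $\int_0^Th\,dt$ or $h$ as a canonical random variable $\phi$ with values in the Hilbert space $\R$ or $L^2(0,T)$. By splitting the sum into $k!$ orderings, it suffices to show for $p\ge2$ that
\[
\Big\|\sum_{i_1<\dots<i_k\le N}\phi(\omega^{i_1},\dots,\omega^{i_k})\Big\|_{L^p}\le C_{k,p}N^{k/2}\|\phi\|_{L^p}.
\]
Grouping by $i_k=j$ writes the sum as $\sum_jd_j$ with martingale differences $d_j$. The inequalities of Burkholder and Minkowski give $\|\sum_jd_j\|_{L^p}^2\le C_p\sum_j\|d_j\|_{L^p}^2$. Given $\omega^0$ and $\omega^j$, the variable $d_j$ is a sum of the same form with $k-1$ indices. Induction on $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}]
Fix $n\ge0$.

\emph{Step 1: completing the square.} Let $\Phi$ be a finite sum of processes $N^{-l}S_N(\Psi)$, where each $\Psi$ solves an equation \eqref{eq:lin} and $(k,l)\ne(0,0)$. Write
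\[
d\Phi=-\gamma\,dt-\lambda\sigma^\top w\cdot d\bar B^0+\sum_{i\le N}\zeta^i\cdot d\bar B^i,\qquad\Phi_T=0 .
\]
Each summand of $\Phi$ contributes $N^{-l}S_N(f+\cA Z)$ to $\gamma$ and $N^{-l}\zeta^i[Z]$ to $\zeta^i$. It contributes $N^{-l}S_N(\eta)$ to $w$, where $\eta=-\lambda^{-1}\sigma^{-\top}Z^0$. So $w$ is a sum of terms of weight at least $1$, with kernels in $\HH_2$.

Let $u\in\cU^N$ satisfy $P^{N,u}\preceq\bar P$. Under $P^{N,u}$,
\[
d\bar B^0=dB^0+\sigma^{-1}(u-u^*+\delta c)\,dt,\qquad d\bar B^i=dB^i+\delta b^i\,dt .
\]
The integrals of $\sigma^\top u^*$, $\sigma^\top w$ and $\zeta^i$ against the $B^j$ are true martingales, because the integrands have all moments under $\bar P$. Also, $P^{N,u}$ and $\bar P$ agree on $\cF^N_0$. Taking expectations in \eqref{eq:Theta} and in the equation for $\Phi$ gives
\[
\begin{aligned}
J^N(u)-V&=\E^{N,u}\int_0^T\Big(\delta r-\lambda u^*\cdot\delta c+\frac\lambda2|u-u^*|^2\Big)dt,\\
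0&=\bar\E\Phi_0+\E^{N,u}\int_0^T\Big(-\gamma-\lambda w\cdot(u-u^*+\delta c)+\sum_{i\le N}\zeta^i\cdot\delta b^i\Big)dt .
\end{aligned}
\]
Adding these identities, we obtain
\begin{equation}\label{eq:key}
J^N(u)=V+\bar\E\Phi_0+\E^{N,u}\Big[\int_0^T\cR\,dt+\frac\lambda2\nT{u-u^*-w}^2\Big],
\end{equation}
where
\[
\cR=\delta r-\lambda(u^*+w)\cdot\delta c-\frac\lambda2|w|^2+\sum_{i\le N}\zeta^i\cdot\delta b^i-\gamma .
\]
The residual $\cR$ does not depend on $u$.

\emph{Step 2: removing terms from the residual.} Let $\cR_n(\Phi)$ be $\cR$ with $\delta r,\delta c,\delta b^i$ replaced by their Taylor polynomials of order $n$. We construct $\Phi$ so that $\cR_n(\Phi)$ is a sum of terms of weight at least $n+1$, with kernels in $\HH_1$.

If $n=0$, take $\Phi=0$. If $n\ge1$, start from $\Phi=0$. Since $u^*$ is a $0$-kernel in $\HH_2$, Lemma \ref{lem:alg}(a),(b) shows that $\cR_n(0)$ is a sum of terms of weight at least $1$.

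Suppose that $\cR_n(\Phi)$ is a sum of terms whose earliest type is $(k,l)$, with $1\le k+2l\le n$. Collect the terms of this type into $N^{-l}S_N(f)$. Solve \eqref{eq:lin} with this $f$, and put
\[
\Phi'=\Phi+N^{-l}S_N(\Psi),\qquad\eta^{k,l}=-\lambda^{-1}\sigma^{-\top}Z^0,\qquad w'=N^{-l}S_N(\eta^{k,l}).
\]
Then
\[
\begin{aligned}
\cR_n(\Phi')={}&\big(\cR_n(\Phi)-N^{-l}S_N(f)\big)-\lambda w'\cdot\Big([\delta c]_n+w+\frac12w'\Big)\\
&+N^{-l}\Big(\sum_{i\le N}\zeta^i[Z]\cdot[\delta b^i]_n-S_N(\cA Z)\Big).
\end{aligned}
\]
The first part contains only types later than $(k,l)$, by the choice of $f$. The second has weights at least $k+2l+1$, by Lemma \ref{lem:alg}(a),(b). The third contains only types later than $(k,l)$, by Lemma \ref{lem:alg}(c). So each step strictly advances the earliest type. After finitely many steps, no term of weight at most $n$ remains.

Fix the resulting $\Phi$ and put $w^{N,n}=w$. It has the form stated in the theorem.

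\emph{Step 3: the size of the residual.} By Lemma \ref{lem:alg}(d), $\int_0^T\cR_n(\Phi)\,dt$ is $O(N^{-(n+1)/2})$ in every $L^p$, and $\nT w$ is $O(N^{-1/2})$ in every $L^p$. Moreover,
\[
\cR-\cR_n(\Phi)=(\delta r-[\delta r]_n)-\lambda(u^*+w)\cdot(\delta c-[\delta c]_n)+\sum_{i\le N}\zeta^i\cdot(\delta b^i-[\delta b^i]_n).
\]
Apply Lemma \ref{lem:taylor} and H\"older's inequality, using \eqref{eq:zeta} for each of the $N$ summands in the last sum. This shows that $G=\int_0^T\cR\,dt$ is $O(N^{-(n+1)/2})$ in every $L^p$.

Put $\tilde u=u^*+w$ and $\hat u=\hat u^{N,n}$. Then
\[
\nT{\hat u-\tilde u}\le\nT w\mathbf 1_{\{\nT w\ge1\}}\le\nT w^{n+1},
\]
which is also $O(N^{-(n+1)/2})$ in every $L^p$.

\emph{Step 4: conclusion.} Propositions \ref{prop:exist} and \ref{prop:limit} and Lemma \ref{lem:dom} give
\[
P^{N,u^N}\preceq P^{N,0}\preceq\bar P^0\preceq\bar P .
\]
Since $\nT{\hat u-u^*}\le1$, (B) and Lemma \ref{lem:dom} give $P^{N,\hat u}\preceq P^{N,u^*}\preceq\bar P$. In particular $\hat u\in\cU^N$. By \eqref{eq:key} and Step 3, the hypotheses of Lemma \ref{lem:compare} hold with $A=V+\bar\E\Phi_0$ and $\varepsilon=C_nN^{-(n+1)/2}$. This proves (ii).

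The summands of $\Phi_0$ with $k\ge1$ have mean zero, because their kernels are canonical. Hence $\bar\E\Phi_0=\sum_{1\le l\le n/2}v_{l,n}N^{-l}$, with numbers $v_{l,n}$ that do not depend on $N$. Lemma \ref{lem:compare} also gives
\[
\Big|V^N-V-\sum_{1\le l\le n/2}v_{l,n}N^{-l}\Big|\le C_nN^{-(n+1)/2}.
\]
Comparing these estimates for different $n$ as $N\to\infty$ shows that $v_{l,n}=v_l$ does not depend on $n$. Replacing $n$ by $2n+1$ proves (i).
\end{proof}

\end{document}
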